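# The Optimal Stability Constant under the Network Nullspace Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the network nullspace property of Jung and Hulsebos with flow parameter 2, total variation minimization recovers a graph signal with error at most 6 times its distance from the clustered signals. We show that the best constant for any method that interpolates the samples without knowing the clusters lies between 4.86 and 4.88. The upper bound is attained by a message passing method, whereas 6 is sharp for total variation minimization. For every flow parameter, we characterize the optimal constant exactly by an inequality on a single edge and prove that total variation minimization is strictly suboptimal.

**Keywords:** compressed sensing, graph signals, instance optimality, total variation, minimax lower bounds

## 1. Introduction

Total variation (TV) minimization is a standard way to recover a nearly clustered graph signal from its values at a few nodes. Jung and Hulsebos [1] analyzed it through the network nullspace property (NNSP), which requires flows of $\kappa$ times the edge weight across the cluster boundaries. For $\kappa=2$, they bound the recovery error by 6 times the error of the best clustered approximation. They also suggest comparing NNSP guarantees with information-theoretic lower bounds.

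In this paper, we determine how far their constant can be lowered by changing the recovery method. We reduce this question, which ranges over all graphs, sampling sets and partitions, to an inequality for three functions on $[0,1]$. A solution of the inequality yields a message passing method. If there is no solution, there is a finite graph on which every interpolating method fails, whatever its running time. This places the optimal constant between 4.86 and 4.88. As $\kappa\downarrow1$, it is asymptotic to $2/((\kappa-1)\ln2)$, compared with $4/(\kappa-1)$ for TV minimization.

Bounds of this type are known in compressed sensing as instance optimality. The general theory [3, 4] determines the best constant from a nullspace condition up to a factor of two. Optimal recovery of graph signals has been studied in [5] for a quadratic smoothness model. Here, in contrast, the error is measured in TV and the signal model depends on an unknown partition.

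The closest works are [1] and its continuation [2]. Both obtain stability from the generic argument for $\ell_1$-minimization [6, 7], and we know of no earlier improvement of the constant 6. We show that the generic nullspace condition alone allows no improvement for interpolating methods, so the gain comes from the graph structure.

Our method uses the level set decomposition of TV (cf. [8]) and online gradient descent [9]. The latter is applied to a vector field that need not be a gradient, as for expected variational inequalities [10]. The duality between local rules and hard instances is analogous to that for multiway cut rounding [11].

## 2. Problem Formulation

### 2.1. Graph Signals and Clusters

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be a finite undirected graph with positive weights. For a signal $x\in\mathbb R^{\mathcal V}$, an edge $e=\{i,j\}$ and a set $\mathcal S\subseteq\mathcal E$, write
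$$|x|_e=|x[i]-x[j]|,\qquad \|x\|_{\mathcal S}=\sum_{e\in\mathcal S}W_e|x|_e,\qquad \|x\|_{\rm TV}=\|x\|_{\mathcal E}.$$

The boundary $\partial\mathcal F$ of a partition $\mathcal F$ of $\mathcal V$ consists of the edges between different clusters. Let $\mathcal I_{\mathcal C}$ be the indicator of a cluster $\mathcal C$. The distance of $x$ from the clustered signals is
$$\operatorname{dist}_{\mathcal F}(x)=\min_{\mathbf a}\Big\|x-\sum_{\mathcal C\in\mathcal F}a_{\mathcal C}\mathcal I_{\mathcal C}\Big\|_{\rm TV}\ \ge\ \|x\|_{\mathcal E\setminus\partial\mathcal F}.\tag{1}$$

### 2.2. Graph Signal Recovery

We observe the restriction $x_{\mathcal M}$ to a nonempty sampling set $\mathcal M\subseteq\mathcal V$. The signals vanishing on $\mathcal M$ form the nullspace $\mathcal K(\mathcal M)$.

A *recovery map* is any function $\mathcal A:\mathbb R^{\mathcal M}\to\mathbb R^{\mathcal V}$. It is *interpolating* if $\mathcal A(y)_{\mathcal M}=y$ for all $y$. An example is TV minimization, which returns a signal of least TV among those that match the samples. A recovery map may depend on $\mathcal G$, $\mathcal M$ and $\kappa$. As in [1], it is not given the partition.

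## 3. Recovery Guarantees

Throughout, $\kappa>1$ is fixed.

### 3.1. Network Nullspace Property

We state the condition of [1] using signed flows on an arbitrary orientation of $\mathcal G$.

**Definition 1.** The set $\mathcal M$ satisfies NNSP-$\mathcal F$ if, for every $\sigma\in\{-1,1\}^{\partial\mathcal F}$, there is a flow that is conserved at each unsampled node, equals $\kappa\sigma_eW_e$ on each $e\in\partial\mathcal F$, and has magnitude at most $W_e$ on every other edge.

**Definition 2.** A constant $C$ is *achievable* if, for every $\mathcal G$ and $\mathcal M$, some interpolating map $\mathcal A$ satisfies
$$\|\mathcal A(x_{\mathcal M})-x\|_{\rm TV}\le C\operatorname{dist}_{\mathcal F}(x)$$
for all signals $x$ and all partitions $\mathcal F$ for which NNSP-$\mathcal F$ holds. The infimum of the achievable constants is $C^*(\kappa)$.

The argument of [1], run with general $\kappa$, shows that TV minimization achieves
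$$C_{\rm TV}(\kappa)=\frac{2(\kappa+1)}{\kappa-1}.$$

**Sharpness for TV minimization.** Join an unsampled node $v$ to sampled nodes $s_1,s_2,s_3$ with weights $\kappa+1-\varepsilon$, $\kappa-1+\varepsilon$ and $2$. The NNSP holds for $\mathcal F=\{\{v,s_1,s_2\},\{s_3\}\}$. Let $x$ be 0 on $v,s_1$ and 1 on $s_2,s_3$. Then $\operatorname{dist}_{\mathcal F}(x)=\kappa-1+\varepsilon$. The unique TV minimizer has value 1 at $v$ and error $2(\kappa+1)$.

**Sharpness without a graph.** For $(\mathbf a,\mathbf b)\in\mathbb R^{2n}$, measure $\sum_k a_k$ and $\mathbf b-\lambda\mathbf a$, where $\lambda=(\kappa-1)/2$. Every kernel vector has $\ell_1$-norm at least $(\kappa+1)|a_k|$. This is the nullspace property with parameter $\kappa$ relative to the coordinate $a_k$.

The vectors $(\mathbf e_k,\lambda\mathbf e_k)$ have identical measurements and approximation error $\lambda$. An interpolating estimate has some $a_k\le1/n$, so its error on the $k$th vector is at least $(\kappa+1)(1-1/n)$. Hence $C_{\rm TV}$ cannot be improved for general linear measurements.

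### 3.2. The Optimal Constant

Put
$$K=\frac{\kappa(\kappa+1)}2,\qquad \gamma_0=\frac{\kappa-1}{2(\kappa+1)},\qquad \alpha=\frac{2(\kappa-1)}{\kappa^2+3}.$$
Let $t\in(0,1)$ be the unique solution of
$$\Big(\frac{K+t}{K+1}\Big)^{\kappa}=\frac{\kappa+1-2t}{\kappa+3},\tag{2}$$
and let
$$I=\frac{\kappa-1}{\kappa^2+1}\int_0^1s^{\alpha}\Big(\frac{\kappa^2+3-2s}{\kappa^2+1}\Big)^{\kappa-2-\alpha}ds.\tag{3}$$
Define
$$C_-(\kappa)=1+\frac1\kappa+\frac1{\kappa I},\qquad C_+(\kappa)=\frac{1+t}{\gamma_0+t}.$$

**Theorem 3.** *For every $\kappa>1$,*
$$C_-(\kappa)\le C^*(\kappa)\le C_+(\kappa)<C_{\rm TV}(\kappa).$$
*In particular,*
$$4.86<C^*(2)<4.88\qquad\text{and}\qquad\lim_{\kappa\downarrow1}(\kappa-1)C^*(\kappa)=\frac2{\ln2}.$$

Both bounds come from an exact characterization of $C^*(\kappa)$ in which no graph appears.

**Definition 4.** Let $C>0$ and $\gamma=1/C$. Consider bounded functions $\varphi,f,g$ on $[0,1]$ with
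$$f,g\ge0,\qquad g(0)=f(1)=\varphi(0)=0,\qquad\varphi(1)=1.$$
Put $u(0,p)=g(p)$ and $u(1,p)=f(p)$. For $a,b\in\{0,1\}$, define
$$\begin{aligned}L_{p,q}(a,b)={}&\min\big\{|a-b|-|u(a,p)-u(b,q)|,\ \kappa\,(u(a,p)+u(b,q))\big\}\\&-\gamma\,|a-b-\varphi(p)+\varphi(q)|.\end{aligned}$$
The triple $(\varphi,f,g)$ is a *$C$-profile* if
$$\mathbb E\,L_{p,q}(a,b)\ge0\tag{4}$$
for all $p,q\in[0,1]$ and all jointly distributed bits $a,b$ with means $p,q$.

Here $p$ is a belief that a binary signal equals 1 at a node, and $\varphi(p)$ is the resulting estimate. The functions $f,g$ generate a nullspace signal to which the NNSP is applied.

**Theorem 5.** *For $C>0$, the following are equivalent.*

*(a) The constant $C$ is achievable.*

*(b) For every $\mathcal G$ and $\mathcal M$, some recovery map, interpolating or not, satisfies $\|\mathcal A(x_{\mathcal M})-x\|_{\rm TV}\le C\|x\|_{\mathcal E\setminus\partial\mathcal F}$ for all $x$ and all $\mathcal F$ for which NNSP-$\mathcal F$ holds.*

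*(c) A $C$-profile exists.*

*These statements hold for $C=C^*(\kappa)$.*

Thus, if the error is compared with the variation inside the clusters, the lower bound in Theorem 3 applies to every recovery map.

### 3.3. Recovery by Message Passing

Fix a $C$-profile and a positive number $\Lambda\ge\sup L-\inf L$. Lemma 11 gives an explicit $C_+(\kappa)$-profile, for which $\Lambda=4$ suffices.

Suppose first that the samples are binary. Initialize $p[i]=x[i]$ on $\mathcal M$ and $p[i]=1/2$ elsewhere, and repeat the following steps $T$ times.

1. Each edge $\{i,j\}$ chooses messages $m_{ij},m_{ji}\in[-\Lambda,\Lambda]$ such that, for all $a,b\in\{0,1\}$,
$$L_{p[i],p[j]}(a,b)\ge m_{ij}(a-p[i])+m_{ji}(b-p[j]).\tag{5}$$
2. Each unsampled, non-isolated node updates
$$p[i]\leftarrow\operatorname{clip}_{[0,1]}\Big(p[i]-\frac{1}{\Lambda\sqrt T}\,\frac{\sum_jW_{i,j}m_{ij}}{\sum_jW_{i,j}}\Big).$$

The output at node $i$ is the average of $\varphi(p[i])$ over the $T$ vectors used in step 1. Section 6 gives the messages explicitly, so a round takes $O(|\mathcal V|+|\mathcal E|)$ operations and profile evaluations.

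For real samples with smallest and largest values $y_{\min},y_{\max}$, let $z_\tau$ be the output for the binary samples $\mathbf 1\{x[i]>\tau\}$. Return
$$\hat x=y_{\min}+\int_{y_{\min}}^{y_{\max}}z_\tau\,d\tau.$$
This requires fewer than $|\mathcal M|$ binary runs.

**Theorem 6.** *The signal $\hat x$ interpolates the samples. Whenever NNSP-$\mathcal F$ holds,*
$$\|\hat x-x\|_{\rm TV}\le C\|x\|_{\mathcal E\setminus\partial\mathcal F}+\frac{2C\Lambda\,(y_{\max}-y_{\min})\sum_eW_e}{\sqrt T}.$$

## 4. Numerical Values

The table evaluates the bounds of Theorem 3, with $C_-$ rounded down and $C_+$ rounded up.

| $\kappa$ | Lower bound $C_-$ | Message passing $C_+$ | TV minimization |
|---|---|---|---|
| 1.5 | 7.72 | 7.76 | 10 |
| 2 | 4.86 | 4.88 | 6 |
| 3 | 3.43 | 3.45 | 4 |

## 5. Conclusions

The constant 6 of [1] is exact for TV minimization. A different local method lowers it below 4.88, and no interpolating method reaches 4.86. For every $\kappa>1$, the optimal constant is the least $C$ for which (4) has a solution.

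Our hard instances are large and use many clusters, so smaller constants may be possible for restricted graph families. The lower bound also leaves open what happens when a method may contradict the samples and its error is compared with $\operatorname{dist}_{\mathcal F}(x)$ instead of $\|x\|_{\mathcal E\setminus\partial\mathcal F}$. We do not know a closed form for $C^*(\kappa)$.

## 6. Proofs

We first show that every recovery guarantee produces a profile. We then bound the constants of profiles and analyze the message passing method. The implication from (i) to (ii) in the first lemma is from [1].

**Lemma 7.** *The following are equivalent.*

*(i) NNSP-$\mathcal F$ holds.*

*(ii) $\kappa\|u\|_{\partial\mathcal F}\le\|u\|_{\mathcal E\setminus\partial\mathcal F}$ for all $u\in\mathcal K(\mathcal M)$.*

*(iii) $\kappa\sum_{\{i,j\}\in\partial\mathcal F}W_{i,j}(u[i]+u[j])\le\|u\|_{\mathcal E\setminus\partial\mathcal F}$ for all nonnegative $u\in\mathcal K(\mathcal M)$.*

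*Proof.* The flows conserved outside $\mathcal M$ form the orthogonal complement of the edge differences of signals in $\mathcal K(\mathcal M)$. For fixed $\sigma$, the edge values allowed by Definition 1 form a box. By separation, this box meets the subspace exactly when
$$\kappa\sum_{e\in\partial\mathcal F}\sigma_eW_e(u[e^+]-u[e^-])\le\|u\|_{\mathcal E\setminus\partial\mathcal F}$$
for all $u\in\mathcal K(\mathcal M)$, where $e^\pm$ are the head and tail of $e$. Maximizing over $\sigma$ shows that (i) and (ii) are equivalent.

To obtain (iii), apply (ii) to $u\,\mathcal I_{\mathcal C}$ and sum over the clusters. For the converse, apply (iii) to the pointwise absolute value of $u$. ∎

For a binary signal $x$, define
$$\rho(x)=\sup_{0\le u\in\mathcal K(\mathcal M)}\ \sum_{e=\{i,j\}}W_e\min\{|x|_e-|u|_e,\ \kappa(u[i]+u[j])\}.$$
Bound the minimum by its second entry on $\partial\mathcal F$ and by its first entry elsewhere. Lemma 7(iii) then gives
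$$\rho(x)\le\|x\|_{\mathcal E\setminus\partial\mathcal F}\quad\text{whenever NNSP-}\mathcal F\text{ holds}.\tag{6}$$
The next proof constructs a larger graph with partitions that asymptotically realize $\rho$.

**Lemma 8.** *Assume (a) or (b) of Theorem 5. Let $x_1,\dots,x_n$ be binary signals on a graph, with a common nonconstant restriction $y$ to $\mathcal M$. Then*
$$\inf_{z:\,z_{\mathcal M}=y}\ \sum_k\|z-x_k\|_{\rm TV}\le C\sum_k\rho(x_k).\tag{7}$$

*Proof.* **Fractional boundaries.** Write each minimum in $\rho(x_k)$ as a minimum over convex combinations, with weight $\theta_{k,e}\in[0,1]$ on the second entry. If $|x_k|_e=0$, the first entry is the smaller one, so we fix $\theta_{k,e}=0$.

The resulting expression is affine in $\theta_k$ and concave in $u$, and $\theta_k$ ranges over a compact convex set. By the minimax theorem [12], we may exchange the minimum and the supremum. The part depending on $u$ is positively homogeneous, so its supremum is $0$ or $\infty$. A minimizing $\theta_k$ therefore satisfies
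$$\rho(x_k)=\sum_e(1-\theta_{k,e})W_e|x_k|_e\tag{8}$$
and, for all nonnegative $u\in\mathcal K(\mathcal M)$,
$$\kappa\sum_{e=\{i,j\}}\theta_{k,e}W_e(u[i]+u[j])\le\sum_e(1-\theta_{k,e})W_e|u|_e.\tag{9}$$

**The lifted graph.** Start with the nodes $\mathcal V\times\mathbb Z^n$. For each oriented edge $e=(i,j)$, each $S\subseteq\{1,\dots,n\}$ and each $\omega\in\mathbb Z^n$, join
$$(i,\omega)\quad\text{to}\quad\Big(j,\ \omega+\sum_{k\in S}(x_k[j]-x_k[i])\mathbf e_k\Big)$$
with weight $W_e\prod_{k\in S}\theta_{k,e}\prod_{k\notin S}(1-\theta_{k,e})$. Omit edges of weight zero.

Let $\mathcal B=\{1,\dots,R\}^n$ with $R\ge2$. Keep the nodes of $\mathcal V\times\mathcal B$, the edges incident to them, and the endpoints of those edges. Sample every node outside $(\mathcal V\setminus\mathcal M)\times\mathcal B$.

Let $\mathcal F_k$ partition the nodes by the value of $\omega_k$. Its boundary consists of the edges with $k\in S$. Define $X_k[i,\omega]=x_k[i]$ for $\omega\in\mathcal B$, and $X_k[i,\omega]=0$ otherwise. All the signals $X_k$ have the same samples.

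**The NNSP.** Let $U$ vanish at the sampled nodes. Extend it by zero and put $\bar U[i]=\sum_\omega U[i,\omega]$, so that $\bar U\in\mathcal K(\mathcal M)$. For fixed $(e,S)$, the edges form a perfect matching between $\{i\}\times\mathbb Z^n$ and $\{j\}\times\mathbb Z^n$, and $U$ vanishes at both ends of every discarded edge. By the triangle inequality,
$$\|U\|_{\rm TV}\ge\|\bar U\|_{\rm TV}.\tag{10}$$
Similarly, the variation of $U$ off $\partial\mathcal F_k$ is at least the right side of (9) for $\bar U$. For $U\ge0$, the left side of Lemma 7(iii) equals the left side of (9) for $\bar U$. Hence NNSP-$\mathcal F_k$ holds for every $k$.

**The approximation error.** The signal $(i,\omega)\mapsto\omega_k$ is clustered for $\mathcal F_k$. On an edge inside $\mathcal V\times\mathcal B$, the variation of $X_k-\omega_k$ is zero if $k\in S$ and $|x_k|_e$ otherwise. On the remaining $O(R^{n-1})$ edges it is at most 2. By (8),
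$$\operatorname{dist}_{\mathcal F_k}(X_k)\le R^n\rho(x_k)+O(R^{n-1}).$$

Under (a), let $Z$ be the estimate from the common samples, and put $z[i]=R^{-n}\sum_{\omega\in\mathcal B}Z[i,\omega]$. Then $z_{\mathcal M}=y$, and (10) gives
$$R^n\|z-x_k\|_{\rm TV}\le\|Z-X_k\|_{\rm TV}\le CR^n\rho(x_k)+O(R^{n-1}).\tag{11}$$
Divide by $R^n$, sum over $k$ and let $R\to\infty$.

Under (b), first add weight $\lambda$ along a spanning tree of the sampled nodes. Choose the tree so that all edges but one join equal sample values. The exceptional edge joins $(i_0,(1,\dots,1))$ to $(i_1,(2,\dots,2))$, where $y[i_0]=0$ and $y[i_1]=1$. It lies in every $\partial\mathcal F_k$. Thus the tree changes neither the NNSP nor the variation of $X_k$ inside the clusters.

The guarantee in (b) forces the estimate to match the samples within $O(1/\lambda)$, after subtraction of a constant. Correcting its sampled values changes its error on the original lifted graph by $O(1/\lambda)$. By (1), we obtain (11) with this additional term. Let $\lambda\to\infty$ and then $R\to\infty$. ∎

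**Lemma 9.** *If (7) holds for all graphs and signals as in Lemma 8, then a $C$-profile exists.*

*Proof.* Let the nodes be the subsets of $[n]=\{1,\dots,n\}$. Put $\mathcal M=\{\emptyset,[n]\}$ and $x_k[A]=\mathbf 1\{k\in A\}$. We seek $z$ with $z[\emptyset]=0$ and $z[[n]]=1$, and nonnegative $u_1,\dots,u_n\in\mathcal K(\mathcal M)$, such that every pair $e=\{A,B\}$ satisfies
$$\Gamma_e:=\sum_k\Big(\min\{|x_k|_e-|u_k|_e,\ \kappa(u_k[A]+u_k[B])\}-\gamma|x_k-z|_e\Big)\ge0.$$

Each $\Gamma_e$ is a minimum of finitely many affine functions. If the system were infeasible, Farkas' lemma would give weights $W_e\ge0$ with $\sum_eW_e\Gamma_e\le-1$ for all allowed $z,u_k$. On the graph with these weights,
$$\sum_k\rho(x_k)-\gamma\inf_z\sum_k\|z-x_k\|_{\rm TV}\le-1,$$
contrary to (7).

The solution set is convex and invariant under permutations of $[n]$. Averaging gives a solution with $z[A]=\varphi_n(|A|/n)$, in which $u_k[A]$ equals $f_n(|A|/n)$ for $k\in A$ and $g_n(|A|/n)$ otherwise. Set the unused values $f_n(0)$ and $g_n(1)$ to zero.

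The pairs $\{\emptyset,B\}$ give $f_n(q)+\gamma|1-\varphi_n(q)|\le1$ for $q>0$. The pairs $\{A,[n]\}$ give $g_n\le1$. Extend the functions to $[0,1]$ by replacing $p$ with $\lfloor np\rfloor/n$. They are uniformly bounded, so by Tychonoff's theorem they have a cluster point $(\varphi,f,g)$ under pointwise convergence.

Given bits $a,b$ with means $p,q$, choose sets of sizes $\lfloor np\rfloor$ and $\lfloor nq\rfloor$ with $|A\cap B|/n\to\mathbb P(a=b=1)$. Along a subsequence, $\Gamma_{\{A,B\}}/n$ tends to $\mathbb E L_{p,q}(a,b)$; the sum is zero if $A=B$. This proves (4). ∎

For the next two lemmas, write
$$\Phi=\gamma\varphi,\qquad Y(p)=\Phi(p)-pf(p)+(1-p)g(p),$$
$$\mu(v,w)=\min\{1-|v-w|,\ \kappa(v+w)\}.$$
For $p<q$, put $\delta=q-p$ and $\Delta f=f(q)-f(p)$, and likewise for other functions. Let $N(p,q)$ be the expectation in (4) for the coupling with $a\le b$. Its outcomes $(1,1),(0,0),(0,1)$ have probabilities $p,1-q,\delta$, so
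$$N(p,q)=\delta\mu(g(p),f(q))-p|\Delta f|-(1-q)|\Delta g|-(1-\delta)|\Delta\Phi|-\delta|\gamma-\Delta\Phi|.\tag{12}$$
Removing absolute values gives
$$N(p,q)\le-\Delta Y+\delta\big[2\Delta\Phi-\gamma+\mu(g(p),f(q))-g(p)-f(q)\big],\tag{13}$$
with equality if $\Delta f\le0\le\Delta g$ and $0\le\Delta\Phi\le\gamma$.

**Lemma 10.** *If a $C$-profile exists, then $C\ge C_-(\kappa)$.*

*Proof.* Complementing both bits shows that $(1-\varphi(1-p),\,g(1-p),\,f(1-p))$ is also a profile. Since $L$ is concave in the profile, we may average the two. Then $Y(0)=0$ and $Y(1/2)=\gamma/2$.

By (12) and $\mu\le1$, all three functions are locally Lipschitz on $(0,1)$. Divide (13) by $\delta$ and let $p\uparrow q$. The two entries of $\mu$ give, for almost every $q$,
$$Y'+\gamma\le(\kappa-1)(f+g),\qquad Y'+\gamma\le1-2f.$$
Taking $p=0$ in (13) gives a third inequality,
$$(1/q-2)Y+\gamma\le(\kappa-1+2q)f-2(1-q)g.$$
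Add these three inequalities with weights $2(1-q)/(\kappa-1)$, $(\kappa+1)/2$ and $1$. Both $f$ and $g$ cancel, leaving
$$D\,(Y'+\gamma)+(1/q-2)Y+\gamma\le\frac{\kappa+1}2,\qquad D(q)=\frac{\kappa^2+3-4q}{2(\kappa-1)}.\tag{14}$$

The function
$$P(q)=(2q)^\alpha\Big(\frac{\kappa^2+3-4q}{\kappa^2+1}\Big)^{\kappa-1-\alpha}$$
satisfies $P(0)=0$, $P(1/2)=1$, $DP'=(1/q-2)P$ and $\int_0^{1/2}P/D=I$. Multiply (14) by $P/D$ and integrate over $(0,1/2]$. Since $Y$ is bounded,
$$\frac\gamma2\le\Big(\frac{\kappa+1}2-\gamma\Big)I-\gamma\int_0^{1/2}P.$$
Also $(qP)'=\kappa P-(\kappa^2+1)P/(2D)$, so $2\kappa\int_0^{1/2}P=1+(\kappa^2+1)I$. Substitution gives $1/\gamma\ge1+1/\kappa+1/(\kappa I)$. ∎

**Lemma 11.** *A $C_+(\kappa)$-profile exists.*

*Proof.* The left side of (2) increases in $t$ and the right side decreases. The left side is larger at $t=1$. It is smaller at $t=0$, because $(1+1/K)^\kappa>1+\kappa/K=(\kappa+3)/(\kappa+1)$. Thus $t\in(0,1)$ is well defined.

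**The profile.** Let $\gamma=(\gamma_0+t)/(1+t)$ and $J=[(1-t)/2,(1+t)/2]$. Define
$$h(p)=\gamma+(1-\gamma)\Big(\frac{K+t}{K+\max\{t,|2p-1|\}}\Big)^\kappa,\qquad d(p)=\operatorname{sign}(2p-1)\,(1-h(p)),$$
$$f=\frac{h/\kappa-d}2,\qquad g=\frac{h/\kappa+d}2,$$
$$\Phi(p)=\frac{\kappa-1}4\big(d(p)-d(0)\big)+(1-\gamma)\,\big|[0,p]\cap J\big|.$$

By (2), $h(0)=h(1)=\kappa/(\kappa+1)>\gamma$. The function $h$ equals 1 on $J$ and is convex on each side of $J$. Since $d'=|h'|$, the function $f$ decreases from $1/(\kappa+1)$ to 0, and $g$ increases from 0 to $1/(\kappa+1)$. The function $\Phi$ increases from 0 to $\gamma_0+(1-\gamma)t=\gamma$. So the boundary conditions hold, (13) is an equality, and $-5/2\le L\le1$.

The expression $\kappa(v+w)+|v-w|$ increases in each argument and equals 1 at $(g(p),f(p))$. Hence, for $p\le q$,
$$\mu(g(p),f(q))=\kappa(g(p)+f(q))=\frac{h(p)+h(q)}2-\frac\kappa2\Delta d.\tag{15}$$

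**Reduction to one coupling.** By symmetry, assume $p\le q$. Every coupling arises from the one with $a\le b$ by moving equal masses from $(0,0),(1,1)$ to $(0,1),(1,0)$. Per unit mass, the expectation changes by
$$\mu(g(p),f(q))+\mu(f(p),g(q))+\Delta d+2\Delta\Phi-2\gamma.$$
We have $\mu(f(p),g(q))\ge\kappa/(\kappa+1)$ and $2\Delta\Phi\ge(\kappa-1)\Delta d/2$. By (15), the change is at least $2\kappa/(\kappa+1)-2\gamma>0$. For $p=q$, the coupling $a=b$ has expectation zero. It remains to prove $N(p,q)\ge0$ for $p<q$.

Outside $J$, we have $d'=2\kappa(h-\gamma)/(K+|2p-1|)$, and differentiation gives
$$Y'=\frac{K+|2p-1|}{2\kappa}\,d'-\frac h\kappa=\frac{\kappa-1}\kappa h-\gamma.$$
The last expression also equals $Y'$ inside $J$. Insert it and (15) into (13). With $\ell=|[p,q]\cap J|$, we get
$$\frac{N(p,q)}\delta=2(1-\gamma)\ell-\frac{\kappa-1}\kappa\,Q,\qquad Q=\frac1\delta\int_p^qh-\frac{h(p)+h(q)}2.\tag{16}$$

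**Case 1: both points lie in $J$, or on the same side of $J$.** Convexity gives $Q\le0$.

**Case 2: exactly one point lies in $J$.** By reflection, assume it is $q$. Convexity to the left of $J$ gives $\delta Q\le\ell(1-h(p))/2$. Since $|h'|\le4(1-\gamma)/(\kappa+1)$, we obtain $Q\le2(1-\gamma)\ell/(\kappa+1)$, which suffices.

**Case 3: the points lie on opposite sides of $J$.** Here $\ell=t$. Since $N(0,1)=L_{0,1}(0,1)=0$, it suffices to show that $Q$ is largest at $(p,q)=(0,1)$.

Write $p=1/2-v$ and $q=1/2+w$, and put $H(r)=1-h(1/2+r)$. Let $\bar H(v,w)$ be the mean of this even function on $[-v,w]$. Then
$$Q=\frac{H(v)+H(w)}2-\bar H(v,w),\qquad \partial_vQ=\frac{H'(v)}2-\frac{H(v)-\bar H(v,w)}{v+w}.$$
The function $rH'(r)$ vanishes on $[0,t/2)$. On $(t/2,1/2]$ it is a positive multiple of $r(K+2r)^{-\kappa-1}$, which increases because $K>\kappa\ge2\kappa r$.

For $v\le w$, monotonicity of $H$ on $[0,1/2]$ gives $\bar H(v,w)\ge\bar H(v,v)$. Therefore
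$$\frac{H(v)-\bar H(v,w)}{v+w}\le\frac{H(v)-\bar H(v,v)}{2v}=\frac1{2v^2}\int_0^vrH'(r)\,dr\le\frac{H'(v)}2.$$
Thus $\partial_vQ\ge0$ for $v\le w$. Since $Q$ is symmetric, it is also nondecreasing along $v=w$. Its maximum is at $v=w=1/2$, as required. ∎

*Proof of Theorem 6.* We first construct the messages. On $\{0,1\}^2$, write $L_{p,q}(a,b)$ as an affine function minus $\vartheta ab$.

- If $\vartheta\ge0$, replace $ab$ by $a$ when $p\le q$, and by $b$ otherwise.
- If $\vartheta<0$, replace $ab$ by $0$ when $p+q\le1$, and by $a+b-1$ otherwise.

This gives an affine minorant that agrees with $L_{p,q}$ at three corners whose convex hull contains $(p,q)$. Its value at $(p,q)$ is nonnegative by (4). Its two slopes are differences of values of $L$, so they lie in $[-\Lambda,\Lambda]$ and satisfy (5).

Let $x$ be binary, and put $G[i]=\sum_jW_{i,j}m_{ij}$ in a given round. The signal $i\mapsto u(x[i],p[i])$ is nonnegative and vanishes on $\mathcal M$. Summing (5) with the edge weights and using (6) gives
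$$\gamma\|x-\varphi(p)\|_{\rm TV}\le\|x\|_{\mathcal E\setminus\partial\mathcal F}+\langle G,p-x\rangle.\tag{17}$$

Let $\eta=1/(\Lambda\sqrt T)$, $\deg(i)=\sum_jW_{i,j}$ and $\nu=\sum_i\deg(i)=2\sum_eW_e$. The nonnegative potential $\sum_i\deg(i)(p[i]-x[i])^2$ is initially at most $\nu$. Clipping cannot increase it, so one round increases it by at most $-2\eta\langle G,p-x\rangle+\eta^2\Lambda^2\nu$. The average of $\langle G,p-x\rangle$ over the rounds is therefore at most $\Lambda\nu/\sqrt T$. By (17) and convexity, the output $z$ satisfies
$$\|x-z\|_{\rm TV}\le C\|x\|_{\mathcal E\setminus\partial\mathcal F}+C\Lambda\nu/\sqrt T.\tag{18}$$

For real $x$, put $x_\tau=\mathbf 1\{x>\tau\}$. Set $z_\tau\equiv1$ for $\tau<y_{\min}$ and $z_\tau\equiv0$ for $\tau\ge y_{\max}$. For these $\tau$, we have $x_\tau-z_\tau\in\mathcal K(\mathcal M)$, so Lemmas 7(ii) and 10 give
$$\|x_\tau-z_\tau\|_{\rm TV}\le(1+1/\kappa)\|x_\tau\|_{\mathcal E\setminus\partial\mathcal F}\le C\|x_\tau\|_{\mathcal E\setminus\partial\mathcal F}.$$
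For the other $\tau$, use (18). The error bound follows by integration, since $x-\hat x=\int(x_\tau-z_\tau)\,d\tau$ and $|x|_e=\int|x_\tau|_e\,d\tau$. Each $z_\tau$ interpolates $x_\tau$, so $\hat x$ interpolates $x$. ∎

*Proof of Theorem 5.* By Lemmas 8 and 9, each of (a) and (b) implies (c). Under (c), the outputs in Theorem 6 are bounded for each fixed sample vector. Choosing a cluster point as $T\to\infty$ defines an interpolating map that satisfies (b), and hence (a) by (1). Finally, (7) is preserved when $C$ decreases to $C^*(\kappa)$, so Lemma 9 applies to $C^*(\kappa)$ itself. ∎

*Proof of Theorem 3.* Theorem 5 and Lemmas 10 and 11 give $C_-\le C^*\le C_+$. Since $t>0$ and $\gamma_0<1$, we also have $C_+<1/\gamma_0=C_{\rm TV}$.

For $\kappa=2$, equation (2) reads $5t^2+62t-3=0$. Hence $t=0.04819\ldots$ and $C_+(2)=4.878\ldots$. Expanding (3) by the binomial series, with $(\cdot)_k$ the rising factorial, gives
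$$I=\frac15\Big(\frac57\Big)^{2/7}\sum_{k\ge0}\frac{(2/7)_k}{k!}\,\frac{(2/7)^k}{k+9/7}.$$
The first five summands are less than $0.777778$, $0.035715$, $0.004564$, $0.000762$ and $0.000145$. Each summand is less than $2/7$ times the preceding one, so the sum is less than $0.81903$. Since $(5/7)^{2/7}<0.90835$, we get $I<0.1488$ and $C_-(2)>4.86$.

As $\kappa\downarrow1$, dominated convergence gives
$$\frac I{\kappa-1}\to\frac12\int_0^1\frac{ds}{2-s}=\frac{\ln2}2.$$
The logarithm of the left side of (2) minus that of the right side vanishes at $(\kappa,t)=(1,0)$. Its partial derivatives there are $1/2-\ln2$ in $\kappa$ and $2$ in $t$. By the implicit function theorem, $t/(\kappa-1)\to(\ln2)/2-1/4$. Since $\gamma_0/(\kappa-1)\to1/4$, both $(\kappa-1)C_-$ and $(\kappa-1)C_+$ tend to $2/\ln2$. ∎
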